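\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qf}{\mathsf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Many-Broadcast Channels with Many Antennas:\\ Capacity for Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the degraded Gaussian many-broadcast channel, the classical capacity formula can remain valid when each user receives only a few bits. This paper shows that it fails in the massive multi-antenna downlink, and finds the formula that replaces it. A transmitter with $N$ antennas and fixed power $\gamma$ sends $B=\log M$ nats to each user in $n$ channel uses, with error probability $e^{-L}\to0$. The channel gains are i.i.d.\ Gaussian and known only to the transmitter. If $B+L=o(n)$ and $n$ is at most a small fixed power of $N$, the largest number of users is asymptotic to
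\[
\frac{M}{M-1}\,nN\int_0^\gamma\frac{dx}{\max_{0\le\tau\le1}\big(\sqrt{2B(x+\tau)}+\sqrt{2L(2-\tau)}\big)^2}.
\]
This holds for every ratio of $B$ to $L$, and the converse covers all precoders and decoders. In this regime the dirty paper sum capacity is attained if and only if $L/B\to0$. For $n\gg\log N$, the capacity under joint error probability is also obtained, with a strong converse.
\end{abstract}

\section{Introduction}
\label{sec:Intro}
The capacity region of a multiuser channel describes a fixed set of users whose messages all grow with the blocklength. A base station that controls a large population of devices faces a different task. Each device needs a short message, and needs it reliably. Chen, Chen and Guo~\cite{ccg14} introduced the many-broadcast channel to model this task, and pointed out that the limits in the number of users $k$ and the blocklength $n$ need not commute.

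For degraded Gaussian channels with regular noise profiles, they found that the classical formula nevertheless survives, even for messages of bounded length. The reason is grouping: users with similar channels decode one long message, and each keeps its own part. Non-degraded channels were not treated.

The main non-degraded example is the multi-antenna downlink, whose classical capacity region is achieved by dirty paper coding~\cite{costa,cs03,vt03,wss06}. With $N\to\infty$ antennas, i.i.d.\ Gaussian gains, power $\gamma$ and polynomially many users $k\gg N$, the sum capacity is asymptotic to $\frac N2\log(1+\gamma)$. No two users have similar channels here, so it is unclear how much of this capacity short messages can use. Finite-blocklength results are available for a fixed number of users~\cite{tan26,ug26}, and achievability bounds are known for large arrays with linear precoding~\cite{ostman}. The many-user limit has mostly been studied for the uplink~\cite{ccg17,poly17,kp21}. We know of no earlier matching converse and achievability for the many-antenna downlink with short messages.

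This paper determines the largest number of users to first order, for every ratio of the message length $B$ to the reliability $L=\log(1/\epsilon)$. We assume that $L\to\infty$, that $B+L=o(n)$, and that $n$ is at most a small power of $N$. We also assume that only the transmitter knows the channel, as in reciprocity-based massive arrays~\cite{marzetta}. The answer agrees with the classical formula only when $L/B\to0$, so the order of limits affects the leading term.

The optimal scheme is successive dirty paper coding followed by a weak second signal, which repairs the few users whose interference is atypical. Without the repair, rare interference patterns would dominate the error probability. Reserving fresh coordinates to correct a few violated constraints is an idea of Kim and Roche~\cite{kr98}.

The converse must exclude every nonlinear precoder. We regard precoding as a perceptron problem~\cite{gardner}: a single input matrix must have $k$ random projections in $k$ prescribed sets. We bound its value by a Parisi functional. The matrix form of this functional was proposed by Montanari and Zhou~\cite{mz24}, and the scalar spherical perceptron was recently solved in~\cite{openai26}; see also~\cite{cm26}. We need only an upper bound, but with growing $n$, so we include a proof. It follows Guerra's interpolation~\cite{guerra} and Mourrat's use of extremal auxiliary fields~\cite{mourrat}, with a concentration argument in the spirit of~\cite{bm19}. The step specific to coding is to bound this functional sharply for all decoders at once. We do so with a tracking argument.

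Section~\ref{sec:Notation} defines the model. Section~\ref{sec:Main} states the results and evaluates an example, and Section~\ref{sec:Conclusion} lists what remains open. The Appendix contains the proofs.

\section{Notations and Definitions}
\label{sec:Notation}
Logarithms are natural. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product, and $\Qf$ for the Gaussian tail function. The power $\gamma>0$ is fixed. All limits are taken as $N\to\infty$, and the other parameters depend on $N$.

The transmitter sends a matrix $X\in\R^{N\times n}$, and user $j$ receives
\begin{align}
Y_j=X^Th_j+Z_j,\qquad j=1,\dots,k,
\end{align}
where the vectors $h_j\sim\mc N(0,I_N)$ and $Z_j\sim\mc N(0,I_n)$ are all independent. Let $H$ be the matrix with rows $h_j^T$.

\begin{definition}
An $(N,n,k,M,\epsilon)$ many-broadcast code consists of
\begin{enumerate}
\item an encoder, possibly randomized, that maps $H$ and independent uniform messages $W_1,\dots,W_k\in\{1,\dots,M\}$ to a matrix $X$ with $\|X\|^2\le n\gamma$;
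\item decoders $g_j:\R^n\to\{1,\dots,M\}$, which do not depend on $H$, such that $\max_j\PP[g_j(Y_j)\ne W_j]\le\epsilon$.
\end{enumerate}
The probability includes the randomness of $H$. The largest $k$ for which such a code exists is denoted by $k^*$.
\end{definition}

Throughout, $M\ge2$, $B=\log M$, $L=\log(1/\epsilon)$ and $\Lambda=B+L$.

\begin{definition}[Core]
The core of message $w$ for a decoder $g$ is the set $\mc C_w=\{s\in\R^n:\PP[g(s+Z)\ne w]\le\epsilon\}$, where $Z\sim\mc N(0,I_n)$. An input $X$ \emph{serves} user $j$ if $X^Th_j$ lies in the core of $W_j$ for $g_j$.
\end{definition}

The results are expressed through the function
\begin{align}
\label{eq:U}
U_L(x,b)=\max_{0\le\tau\le1}\Big\{\sqrt{2b(x+\tau)}+\sqrt{2L(2-\tau)}\Big\}
=\begin{cases}
\sqrt{2b(1+x)}+\sqrt{2L}, & b\ge(1+x)L,\\
\sqrt{2(b+L)(2+x)}, & xL/2\le b\le(1+x)L,\\
\sqrt{2bx}+2\sqrt L, & b\le xL/2.
\end{cases}
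\end{align}
The maximizer $\tau$ is $(2b-xL)/(b+L)$ clipped to $[0,1]$. For $b>0$, put $\omega(x,b)=\sqrt{2b/(x+\tau)}$ at this $\tau$. The following facts can be read off the three branches, since $U$ and $\omega$ are continuous.
\begin{itemize}
\item[(U1)] $\partial_xU=\omega/2$, $\partial_bU=1/\omega$, and $\omega^2\le2(b+L)\le U^2$.
\item[(U2)] $\partial_x(U^2)=\omega U$ is at least $2b$ and is nonincreasing in $x$.
\item[(U3)] $U/\omega$ is at least $1$ and is nonincreasing in $b$.
\end{itemize}
We also use a consequence of the Neyman--Pearson lemma. For any measurable $\mc A\subset\R^n$ and $\tau>0$,
\begin{align}
\label{eq:NP}
s\mapsto\Qf^{-1}\big(\PP[s+\sqrt\tau Z\notin\mc A]\big)\quad\text{is $\tau^{-1/2}$-Lipschitz.}
\end{align}

\section{Main Results}
\label{sec:Main}
Define
\begin{align}
\label{eq:k0}
\mc E(x)=U_L(x,B)^2,\qquad k_0=\frac M{M-1}\,nN\int_0^\gamma\frac{dx}{\mc E(x)}.
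\end{align}
For large $M$, $\mc E(x)$ is the received energy that a user needs when the users encoded after it cause interference of power $x$. In particular, $\mc E(0)$ is the energy given by the reliability function of the infinite-bandwidth Gaussian channel~\cite{gallager}. Delivering the energy $\mc E(x)$ takes transmit power $\mc E(x)/(nN)$, which explains the integral.

\subsection{The Largest Number of Users}
\begin{theorem}
\label{thm:main}
There is an absolute constant $a>0$ such that, if
\begin{align}
\label{eq:regime}
\epsilon\to0,\qquad B+L=o(n),\qquad n\le N^a,
\end{align}
then $k^*=(1+o(1))k_0$.
\end{theorem}

Under \eqref{eq:regime}, $k_0$ is of order $nN/\Lambda$, so the users outnumber both the antennas and the channel uses. The converse follows from a statement that does not mention the encoder.

\begin{theorem}
\label{thm:conv}
Assume \eqref{eq:regime}, with $M$ either fixed or tending to infinity. Fix $\delta>0$ and let $k=\lceil(1+\delta)k_0\rceil$. There is $c>0$ such that, for any decoders, with probability tending to one over $H$ and the messages, every $X$ with $\|X\|^2\le n\gamma$ fails to serve at least $ck$ users.
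\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By passing to subsequences, we may assume that $M$ is fixed or tends to infinity. Achievability and Theorem~\ref{thm:conv} are proved in the Appendix. In a code with error probability $\epsilon$, the error probability of a user given $(H,X,W_j)$ exceeds $L\epsilon$ with probability at most $1/L\to0$. Replacing $\epsilon$ by $L\epsilon$ changes $k_0$ by a factor $1+o(1)$. If the code had $(1+2\delta)k_0$ users or more, this would contradict Theorem~\ref{thm:conv} for a subset of them.
\end{IEEEproof}

\subsection{Order of Limits and Joint Error Probability}
\begin{corollary}
\label{cor:order}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item The sum rate $k^*B/n$ is asymptotic to $\frac N2\log(1+\gamma)$ if and only if $L/B\to0$.
\item If $M$ is fixed, then $k^*=(1+o(1))\frac M{M-1}\cdot\frac{nN\gamma}{4L}$.
\item If $L=O(B)$ and there are $(1+o(1))k_0$ users, then $B$ is the message length capacity at error probability $\epsilon$, in the sense of~\cite{ccg14}. That is, for every $\delta\in(0,1)$, length $(1-\delta)B$ is eventually achievable and length $(1+\delta)B$ is not.
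\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For fixed $M$, $\mc E(x)\sim4L$ uniformly on $[0,\gamma]$, which gives 2). If $L/B\to0$, then $\mc E(x)\sim2B(1+x)$, and in general $\mc E(x)\ge2B(\sqrt{1+x}+\sqrt{L/B})^2$. Together with 2), this gives 1). If $L=O(b)$, then $\partial\log U/\partial\log b=b/(\omega U)$ is bounded away from zero for $x\le\gamma$, which gives 3).
\end{IEEEproof}

The many-access results of~\cite{ccg17} require all messages to be decoded correctly at once. That criterion is covered as well.

\begin{corollary}
\label{cor:joint}
Assume $B+\log N=o(n)$ and $n\le N^a$, and fix $\epsilon_0\in(0,1)$. The largest number of users that can all decode correctly with probability at least $1-\epsilon_0$ is $(1+o(1))k_0$, where $k_0$ is evaluated at $L=\log(nN/B)$.
\end{corollary}
\begin{IEEEproof}
Here $k_0e^{-L}$ is of order $B/(B+L)$. For achievability, use Theorem~\ref{thm:main} with $\epsilon=e^{-L}/\log N$ and the union bound. For the converse, use Theorem~\ref{thm:conv} along subsequences with $\epsilon=e^{-L}\log^2N$. The noises are independent, so all users decode correctly with probability at most $(1-\epsilon)^{ck}+o(1)\to0$.
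\end{IEEEproof}

As an example, let $M\to\infty$ and $L/B\to\rho^2\le1/(1+\gamma)$. Only the first branch of \eqref{eq:U} occurs, and
\begin{align}
\frac{k^*B}{nN}\to\log\frac{\sqrt{1+\gamma}+\rho}{1+\rho}+\frac\rho{\sqrt{1+\gamma}+\rho}-\frac\rho{1+\rho}.
\end{align}
For $\gamma=1$ and $L/B=0.01$, $0.1$ and $1$, formula \eqref{eq:k0} gives about $85\%$, $62\%$ and $29\%$ of the classical sum capacity. These are limiting values, not finite-size estimates.

\section{Concluding Remarks}
\label{sec:Conclusion}
In the regime \eqref{eq:regime}, the capacity of the many-antenna downlink depends on the required reliability already at first order, and \eqref{eq:k0} gives the exact dependence. Two restrictions come from the converse. It needs $n\le N^a$, where $a$ is small and has not been optimized, and it needs decoders that do not depend on $H$. We do not know whether the formula persists for all polynomial blocklengths, or when the receivers know the channel.

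\section*{Appendix: Proofs}
\subsection{Converse}
\subsubsection{An interpolation inequality}
Let $0=q_0\preceq q_1\preceq\dots\preceq q_r\prec q_{r+1}=K$ be $n\times n$ matrices. Let $0<\zeta_1\le\dots\le\zeta_r\le\beta/2$ and $\zeta_{r+1}=\beta$. Put
\[
\Delta_l=q_l-q_{l-1},\qquad\lambda_l=\sum_{i=l}^{r+1}\zeta_i\Delta_i.
\]
For $\psi:\R^n\to\R$, define $\mc P(\psi)=f_0(0)$, where $f_{r+1}=\psi$ and
\begin{align}
\label{eq:P}
f_{l-1}(s)=\zeta_l^{-1}\log\E\exp\big(\zeta_lf_l(s+\Delta_l^{1/2}Z)\big).
\end{align}

\begin{lemma}
\label{lem:interp}
Let $\mc X$ be a finite set of $N\times n$ matrices with $X^TX=K$, where $N\ge2$. Let $\psi_1,\dots,\psi_k$ be smooth and bounded, with bounded derivatives. Suppose that $n$, $r$, $\beta$, $1/\zeta_1$, $\tr K$, $k/N$ and all $\|\nabla\psi_j\|$ are at most $A$, where $A\ge2$. Then, for an absolute constant $C$,
\begin{align}
\frac1{\zeta_1}\log\E\exp\Big(\zeta_1\max_{X\in\mc X}\sum_j\psi_j(X^Th_j)\Big)
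\le{}&\sum_j\mc P(\psi_j)+\frac N2\sum_{l=1}^r\tr(\Delta_l\lambda_{l+1}^{-1})\nonumber\\
&+\frac{\log|\mc X|+nN\log(4N)}\beta+A^CN^{19/20}.
\label{eq:interp}
\end{align}
\end{lemma}

\begin{IEEEproof}
We write $\lesssim$ for an inequality up to a factor $A^C$. Divide each interval $[\zeta_l,\zeta_{l+1}]$ into $\lceil N^{1/10}\rceil$ equal parts by inserting levels with $\Delta=0$. This changes neither side of \eqref{eq:interp}. After relabeling, the gaps $\mu_l=\zeta_{l+1}-\zeta_l$ satisfy
\begin{align}
\label{eq:fine}
r\lesssim N^{1/10},\qquad\mu_l\le\beta N^{-1/10},\qquad\mu_r\ge\beta/(4N),\qquad\zeta_r\ge\beta/2.
\end{align}

\emph{Step 1: The interpolating system.} Take independent matrices $G_l\in\R^{k\times n}$, $l\le r+1$, with i.i.d.\ $\mc N(0,\Delta_l)$ rows, and $\xi_l\in\R^{N\times n}$, $l\le r$, with i.i.d.\ standard Gaussian entries. Let $X$ be uniform on $\mc X$. Level $1$ consists of $(H,G_1,\xi_1)$, level $l$ of $(G_l,\xi_l)$ for $2\le l\le r$, and level $r+1$ of $(G_{r+1},X)$. Let $\Psi(S)=\sum_j\psi_j(S_j)$, where $S_j$ is row $j$ of $S$. For $t\in[0,1]$ and $n\times n$ matrices $\sigma=(\sigma_1,\dots,\sigma_r)$, set
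\[
F_{r+1}=\Phi=\Psi\Big(\sqrt t\,HX+\sqrt{1-t}\sum_lG_l\Big)+\sum_l\ip{\xi_l\sigma_l}{X},\qquad
F_{l-1}=\zeta_l^{-1}\log\E_l\,e^{\zeta_lF_l},
\]
where $\E_l$ integrates over level $l$. Then $F_0=F_0(t,\sigma)$ is deterministic. Let $\E^*$ denote expectation under the probability density
\[
\exp\sum_{l=1}^{r+1}\zeta_l(F_l-F_{l-1})=\exp\Big(\beta\Phi-\sum_{l=1}^r\mu_lF_l-\zeta_1F_0\Big),
\]
and let $\E_l^*$ and $\Var_l^*$ be conditional on levels $1,\dots,l$.

For a derivative in a parameter, or in a variable of level at most $l$, the recursion gives $\partial F_l=\E_l^*\partial\Phi$ and $\partial^2F_l=\E_l^*\partial^2F_{l+1}+\zeta_{l+1}\Var_l^*(\partial F_{l+1})$. Hence, when $\Phi$ is affine in the variable,
\begin{align}
\label{eq:convex}
\partial^2F_l\ge\zeta_1\Var_l^*(\partial\Phi).
\end{align}
For a standard Gaussian coordinate $y$ of level $l$, integration by parts gives
\begin{align}
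\label{eq:ibp}
\E_{l-1}^*[yf]=\E_{l-1}^*\Big[\partial_yf+f\Big(\beta\,\partial_y\Phi-\sum_{i=l}^r\mu_i\E_i^*\partial_y\Phi\Big)\Big].
\end{align}
Put $X_l=\E_l^*X$ and $R_l=\E^*X_l^TX_l$, and define
\[
\Xi_l=\beta K-\sum_{i=l}^r\mu_iX_i^TX_i\succeq0,\qquad
\chi_l=\beta K-\sum_{i=l}^r\mu_iq_i=\lambda_{l+1}+\zeta_lq_l.
\]
By \eqref{eq:ibp},
\begin{align}
\label{eq:Xi}
\E_{l-1}^*[\xi_l^TX]=\sigma_l\,\E_{l-1}^*\Xi_l.
\end{align}
With $p_l=\sigma_l^T\sigma_l$ and $\eta=N^{-1/3}$, define
\[
J(\sigma)=\frac12\sum_{l=1}^r\ip{p_l}{\chi_l}+\frac\eta2\sum_{l=1}^r\big(\tr p_l-N\log\det(p_l/N)\big),\qquad
\bar F(t)=\sup_\sigma\{F_0(t,\sigma)-J(\sigma)\}.
\]
The second sum in $J$ is nonnegative.

\emph{Step 2: The endpoints.} The function $F_0(1,\cdot)$ is convex and even, so $F_0(1,\sigma)\ge F_0(1,0)$. The latter is at least the left side of \eqref{eq:interp} minus $\beta^{-1}\log|\mc X|$. The choice $\sigma_l=\sqrt{\eta N}I$ gives $J\lesssim N^{19/20}$. This bounds $\bar F(1)$ from below.

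At $t=0$ the two parts of $\Phi$ are independent, and the first contributes $\sum_j\mc P(\psi_j)$ to $F_0$. For the second, put $D_0=N\lambda_1^{-1}$, $D_l=D_{l-1}+\zeta_lp_l$ and $z=\sum_l\xi_l\sigma_l$. We have $\ip zX\le\frac12\ip{D_r}K+\frac12\tr(zD_r^{-1}z^T)$. The Gaussian integral at level $l$ replaces $D_l$ by $D_{l-1}$ in the quadratic form and adds $\frac N{2\zeta_l}\log(\det D_l/\det D_{l-1})$. Put $\varphi_l=N\log\det D_l-\ip{D_l}{\lambda_{l+1}}$. Summation by parts yields
\[
F_0(0,\sigma)-\frac12\sum_l\ip{p_l}{\chi_l}\le\sum_j\mc P(\psi_j)+\sum_{l=1}^r\frac{\varphi_l-\varphi_{l-1}}{2\zeta_l}+\frac{\ip{D_r}{\lambda_{r+1}}}{2\beta}.
\]
We maximize the right side freely over $D_1,\dots,D_r\succ0$. For $1\le l<r$ the coefficient of $\varphi_l$ is nonnegative, and the best choice is $D_l=N\lambda_{l+1}^{-1}$. The best $D_r$ is $(\beta/\mu_r)N\lambda_{r+1}^{-1}$. Therefore
\[
\bar F(0)\le\sum_j\mc P(\psi_j)+\sum_{l=1}^r\frac N{2\zeta_l}\log\frac{\det\lambda_l}{\det\lambda_{l+1}}+\frac{nN}{2\zeta_r}\log\frac\beta{\mu_r}.
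\]
By concavity, $\log(\det\lambda_l/\det\lambda_{l+1})\le\zeta_l\tr(\Delta_l\lambda_{l+1}^{-1})$. In view of \eqref{eq:fine}, it remains to show that $\bar F(1)-\bar F(0)\lesssim N^{19/20}$.

Since $\Psi$ is bounded, the same calculation bounds $F_0(t,\sigma)-\frac12\sum_l\ip{p_l}{\chi_l}$ from above, uniformly in $(t,\sigma)$. The supremum defining $\bar F(t)$ is thus attained in a fixed compact set of invertible matrices. Formula \eqref{eq:dt} below shows that $\partial_tF_0$ is bounded. So $\bar F$ is Lipschitz, and for almost every $t$ its derivative equals $\partial_tF_0$ at a maximizer. Fix such a $t$ and a maximizer.

\emph{Step 3: Concentration at the maximizer.} By \eqref{eq:Xi}, the first-order condition is $\E^*\Xi_l=\chi_l+\eta I-\eta Np_l^{-1}$. Consequently
\begin{align}
\label{eq:kkt}
\sum_{i=l}^r\mu_i(R_i-q_i)\succeq-\eta I,\qquad\|\sigma_l^{-1}\|^2\lesssim(\eta N)^{-1}=N^{-2/3}.
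\end{align}
The second derivative of $J$ in any entry of $\sigma_l$ is therefore $\lesssim1$. By the second-order condition and \eqref{eq:convex}, each entry of $\xi_l^TX$ has variance $\lesssim1$. Then \eqref{eq:Xi} gives $\E^*\|\E_{l-1}^*\Xi_l-\E^*\Xi_l\|\lesssim N^{-1/3}$. Since $\Xi_{l+1}-\Xi_l=\mu_lX_l^TX_l$, with $\Xi_{r+1}=\beta K$, it follows that
\begin{align}
\label{eq:conc1}
\mu_l\,\E^*\big\|\E_{l-1}^*X_l^TX_l-R_l\big\|\lesssim N^{-1/3}.
\end{align}

Given the earlier levels, level $l$ has density proportional to $e^{\zeta_lF_l}$ relative to its Gaussian law. Its Fisher information in a direction $u$ of $\xi_l$ equals $\|u\|^2-\zeta_l\E_{l-1}^*\partial_u^2F_l$, and is nonnegative. With \eqref{eq:convex}, this gives
\[
\E_{l-1}^*\Var_l^*\ip{u\sigma_l}X\le\|u\|^2/\zeta_1^2.
\]
The direction $u$ may depend on the earlier levels. Applying this to each entry of $X_{l-1}^TX$ and using \eqref{eq:kkt}, we get
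\begin{align}
\label{eq:conc2}
\E^*\|X_{l-1}^T(X-X_l)\|\lesssim N^{-1/3}.
\end{align}
Now write
\[
X_l^TX-R_l=(X_l-X_{l-1})^T(X-X_l)+\big(X_l^TX_l-\E_{l-1}^*X_l^TX_l\big)+X_{l-1}^T(X-X_l)+\big(\E_{l-1}^*X_l^TX_l-R_l\big).
\]
The first two terms have mean norm $\lesssim d_l$, where $d_l^2=\E^*\|X_l-X_{l-1}\|^2$. Since $(X_l)$ is a martingale, $\sum_ld_l^2\le\tr K$. So \eqref{eq:fine} and Cauchy--Schwarz give $\sum_l\mu_ld_l\lesssim N^{-1/20}$. With \eqref{eq:conc1} and \eqref{eq:conc2}, we conclude that
\begin{align}
\label{eq:conc}
\sum_{l=1}^r\mu_l\,\E^*\|X_l^TX-R_l\|\lesssim N^{-1/20}.
\end{align}
By Jensen's inequality, the same bound holds with $X_l^TX_l$ in place of $X_l^TX$.

\emph{Step 4: The derivative.} Let $V\in\R^{k\times n}$ be the gradient of $\Psi$ at its argument in $\Phi$, so that $\|V\|^2\lesssim N$. Put $V_l=\E_l^*V$ and $\Theta_l=\E^*V_l^TV_l$. Apply \eqref{eq:ibp} to the terms of $\E^*\partial_t\Phi$ that contain $H$, and to those that contain the $G_l$. Both produce $\frac12\ip K{\E^*(\sum_j\nabla^2\psi_j+\beta V^TV)}$, with opposite signs. What remains is
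\begin{align}
\label{eq:dt}
\partial_tF_0=-\frac12\sum_{l=1}^r\mu_l\Big(\E^*\|\E_l^*VX^T\|^2-\ip{q_l}{\Theta_l}\Big).
\end{align}
Expanding $\|\E_l^*VX^T-V_lX_l^T\|^2\ge0$ gives
\[
\E^*\|\E_l^*VX^T\|^2\ge2\E^*\tr(V^TV_l\,X_l^TX)-\E^*\tr(V_l^TV_l\,X_l^TX_l).
\]
By \eqref{eq:conc}, we may replace $X_l^TX$ and $X_l^TX_l$ here by $R_l$, at a total cost $\lesssim N^{19/20}$ in \eqref{eq:dt}. The right side then becomes $\ip{R_l}{\Theta_l}$. The matrices $\Theta_l$ increase with $l$ in the semidefinite order. With the convention $\Theta_0=0$, \eqref{eq:kkt} gives
\[
\sum_l\mu_l\ip{R_l-q_l}{\Theta_l}=\sum_l\Big\langle\Theta_l-\Theta_{l-1},\sum_{i\ge l}\mu_i(R_i-q_i)\Big\rangle\ge-\eta\tr\Theta_r.
\]
Hence $\partial_tF_0\lesssim N^{19/20}$, as required.
\end{IEEEproof}

\subsubsection{Reduction to one user}
We now work in the setting of Theorem~\ref{thm:conv}. Fix $\eta\in(0,1)$ with $(1-\eta)(1+\delta)>1$. Define a trial function $T$ and a weight $m$ by
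\[
\begin{cases}
T(x)=(1-\eta)\mc E(x),\quad m=1, & \text{if }M\to\infty,\\
T(x)=4(1-\eta)(1-1/M)L+2x/n,\quad m=M, & \text{if $M$ is fixed.}
\end{cases}
\]
By (U2) and (U3), in both cases $T$ is concave and $2/n\le T'\le T(0)$. Moreover,
\[
nN\int_0^\gamma\frac{dx}{T(x)}=(1+o(1))\frac{k_0}{1-\eta}.
\]
For each user $j$ and message $w$, choose a smooth $m$-Lipschitz function $\psi_{j,w}:\R^n\to[0,m]$ with bounded derivatives. We require it to equal $m$ on the core of $w$ and to vanish at distance more than $2$ from that core. Mollifying a function of the distance gives such a function.

Let $\kappa=N^{-3a}$. Given $X$ with $\|X\|^2\le n\gamma$, round its $n$ squared singular values down to multiples of $\kappa$ and then add $\kappa$. Replace its two matrices of singular vectors by elements of $\kappa$-nets of the corresponding sets of orthonormal frames. This moves $X$ by $o(1)$. With probability tending to one, $\|H\|_{\rm op}\le3\sqrt k$, so the sum $\sum_j\psi_{j,W_j}(X^Th_j)$ changes by $o(k)$.

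The new Gram matrix is $K=K'+\kappa I$, where $\tr K'\le n\gamma$ and the eigenvalues $\gamma_i$ of $K'$ are multiples of $\kappa$. There are $\exp(O(n^2\log N))$ possible matrices $K$. For each of them, the rounded inputs form a set $\mc X_K$ of size $\exp(O(nN\log N))$.

For a given $K$, let $r=\lceil n\gamma/\kappa\rceil$ and $x_l=(r+1-l)\kappa$. Let $\Pi_l$ project onto the eigenspaces of $K'$ with eigenvalue at least $x_l$, so that $\Pi_1\preceq\dots\preceq\Pi_{r+1}=I$. Apply Lemma~\ref{lem:interp} with
\[
\Delta_l=\kappa\Pi_l\quad(l\le r+1),\qquad\zeta_l=T'(x_l)/2\quad(l\le r),\qquad\beta=T(0)/(2\kappa).
\]
On the range of $\Pi_l$, the matrix $2\lambda_{l+1}$ acts as the scalar
\[
T(0)+\kappa\sum_{i=l+1}^rT'(x_i)\ge T(0)+T(x_l)-T(\kappa)\ge(1-\kappa)T(x_l).
\]
Since $1/T$ is decreasing, its integral is concave, and
\[
\frac N2\sum_{l=1}^r\tr(\Delta_l\lambda_{l+1}^{-1})\le\frac N{1-\kappa}\sum_{i=1}^n\int_0^{\gamma_i}\frac{dx}{T(x)}\le\frac{nN}{1-\kappa}\int_0^\gamma\frac{dx}{T(x)}.
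\]
We may take $A=O(N^{4a})$. Choose $a<1/7$ so small that $A^CN^{19/20}=o(N)$. The term of \eqref{eq:interp} with denominator $\beta$ is $O(nN\kappa\log N)=o(N)$.

By Markov's inequality, the maximum over $\mc X_K$ exceeds the bound \eqref{eq:interp} by $\sqrt N$ with probability at most $e^{-\sqrt N/n}$. By Hoeffding's inequality, $\sum_j\mc P(\psi_{j,W_j})$ exceeds its mean by $k^{3/4}$ with probability at most $e^{-2\sqrt k/m^2}$. Both bounds survive a union over $K$. Thus, with probability tending to one, every admissible $X$ satisfies
\begin{align}
\label{eq:served}
m\cdot\#\{\text{users served by }X\}\le k\pi+\frac{k_0}{1-\eta}+o(k),\qquad\pi=\max_{j,K}\frac1M\sum_w\mc P(\psi_{j,w}).
\end{align}
Theorem~\ref{thm:conv} follows once we show that $\pi\le m-1+o(1)$.

Fix $j$ and $K$, and drop the index $j$. Let $\Gamma$ be a standard Brownian motion in $\R^n$. On the time interval $[(l-1)\kappa,l\kappa)$, set $\Pi(t)=\Pi_l$ and $\zeta(t)=\zeta_l$. The recursion \eqref{eq:P} is the Cole--Hopf solution of
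\[
\partial_tf+\tfrac12\tr(\Pi\nabla^2f)+\tfrac\zeta2\|\Pi\nabla f\|^2=0.
\]
It\^o's formula with the feedback drift $v=\zeta\Pi\nabla f$ gives
\begin{align}
\label{eq:control}
\mc P(\psi_w)=\E[\psi_w(S_w)-\mathsf c_w],\qquad S_w=\int\Pi\,d\Gamma+\int v\,dt,\qquad\mathsf c_w=\int\frac{\|v\|^2}{2\zeta}\,dt.
\end{align}
The integrals run over $[0,(r+1)\kappa]$. The drift $v$ depends on $w$, is bounded and adapted, and lies in the range of $\Pi(t)$.

\subsubsection{Fixed message size}
Use the same $\Gamma$ for all messages. By Cauchy--Schwarz, $\|\int v\,dt\|^2\le(T(0)+O(1))\mathsf c_w$. By \eqref{eq:NP}, distinct cores are at distance at least $2\Qf^{-1}(\epsilon)\sim\sqrt{8L}$. Any $\ell$ points with pairwise distances at least $d$ have mean squared distance at least
\begin{align}
\label{eq:simplex}
(1-1/\ell)\,d^2/2
\end{align}
from any given point. Suppose that $\psi_w(S_w)>0$ for all $w$. Then \eqref{eq:simplex}, applied to the points $S_w$ and the point $\int\Pi\,d\Gamma$, shows that the average of $\mathsf c_w$ is at least $1$ for large $N$. Otherwise, the average of $\psi_w(S_w)$ is at most $M-1$. In both cases the average of $\psi_w(S_w)-\mathsf c_w$ is at most $M-1$. Hence $\pi\le M-1$.

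\subsubsection{Growing message size}
We first need a uniform form of the infinite-bandwidth converse. Its proof is a version of the straight-line argument of~\cite{sgb}.

\begin{lemma}
\label{lem:pack}
There is $C_\eta$ such that, for $L\ge C_\eta$ and every $b\ge0$, a ball of radius $U_{(1-\eta)L}(0,b)+4$ meets at most $C_\eta e^{(1+\eta)b}$ cores of any decoder.
\end{lemma}
\begin{IEEEproof}
Center the ball at the origin. Let $\tau$ be the point of $[\eta/4,1-\eta/4]$ nearest to the maximizer in \eqref{eq:U}. Put $b'=b/(1-\eta/4)$, $\theta^2=1-\eta/2$, $L'=L\tau/(2-\tau)$ and $L''=L-L'$. For large $L$, the radius is at most
\[
\sqrt{2b'\tau}+\theta\sqrt{2L(2-\tau)}=\sqrt{2b'\tau}+\theta\sqrt{2L'\tau}+\varrho,\qquad\varrho=2\theta\sqrt{L''(1-\tau)}.
\]
Let $\mc A_w=\{y:\PP[g(y+\sqrt{1-\tau}Z)\ne w]\le e^{-L''}\}$, and let $\mc A_w^\varrho$ be its closed $\varrho$-neighborhood.

Suppose that $s\in\mc C_w$ lies in the ball. Markov's inequality gives $\PP[s+\sqrt\tau Z\notin\mc A_w]\le e^{-L'}$. Move $s$ toward the origin by at most $\varrho$, replacing $\mc A_w$ by $\mc A_w^\varrho$, and cover the remaining distance with \eqref{eq:NP}. Since $\Qf^{-1}(e^{-L'})\ge\theta\sqrt{2L'}$ for large $L$, we get
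\[
\PP[\sqrt\tau Z\in\mc A_w^\varrho]\ge\Qf(\sqrt{2b'}).
\]
By \eqref{eq:NP}, distinct sets $\mc A_w$ are at distance at least $2\sqrt{1-\tau}\,\Qf^{-1}(e^{-L''})\sim\sqrt2\varrho/\theta$. By \eqref{eq:simplex}, a point belongs to only $O_\eta(1)$ of the sets $\mc A_w^\varrho$. So the ball meets at most $O_\eta(1)/\Qf(\sqrt{2b'})\le C_\eta e^{(1+\eta)b}$ cores.
\end{IEEEproof}

Write $B_1=(1-\eta)B$ and $U=U_{(1-\eta)L}$, with the corresponding $\omega$. Then $T(x)=U(x,B_1)^2$. We shall track $v$ by a drift $\alpha$ whose energy is too small to identify the message.

For $0\le t\le r\kappa$, put $x=r\kappa-t$ and solve
\[
\dot\phi=v-\alpha,\qquad\dot b=-\tfrac12\|\alpha\|^2,\qquad\alpha=\omega(x,b)\hat\phi,\qquad\hat\phi=\frac\phi{\max(1,\|\phi\|)},
\]
starting from $\phi=0$ and $b=B_1$. The function $\omega$ is bounded, and it is locally Lipschitz for $x,b>0$. The bound $\omega^2\le2b/x$ keeps $b$ positive while $x>0$. So an adapted solution exists and extends continuously to $x=0$. Since the ranges of $\Pi(t)$ increase, $\phi$ and $\alpha$ stay in the range of $\Pi(t)$.

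Let $\mathsf h(\phi)$ equal $\|\phi\|^2/2$ for $\|\phi\|\le1$ and $\|\phi\|-1/2$ otherwise. Its gradient is $\hat\phi$. Put $d=U(x,b)-\mathsf h(\phi)$. By (U1),
\[
\dot d=-\tfrac\omega2\big(1-\|\hat\phi\|^2\big)-\ip{\hat\phi}v.
\]
When $d>0$, completing the square in $v$ gives
\[
\frac{\mathrm d}{\mathrm dt}\frac{d^2}{T(x)}\ge-\frac{\|v\|^2}{T'}+\big(1-\|\hat\phi\|^2\big)\frac dT\Big(\frac{T'd}T-\omega\Big).
\]
The last term vanishes unless $\|\phi\|<1$, in which case $d\ge U(x,b)-1/2$. By (U3),
\[
\frac{T'}T=\frac{\omega(x,B_1)}{U(x,B_1)}\ge\frac{\omega(x,b)}{U(x,b)}.
\]
Also $d\le\sqrt T$. So the last term is at least $-T'/(2T^{3/2})$, whose integral is at least $-T(0)^{-1/2}$. Initially $d^2/T=1$. At time $r\kappa$, therefore,
\[
\frac{\max(d,0)^2}{T(0)}\ge1-T(0)^{-1/2}-\int_0^{r\kappa}\frac{\|v\|^2}{T'(x)}\,dt.
\]

From now on, $d$, $\phi$ and $b$ denote the values at time $r\kappa$. Let $u$ be the integral of $v$ over the last time interval. Concavity of $T$ gives
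\[
\mathsf c_w\ge\int_0^{r\kappa}\frac{\|v\|^2}{T'(x)}\,dt+\frac{\|u\|^2}{T(0)}.
\]
Hence $\mathsf c_w<1-T(0)^{-1/2}$ implies $d>\|u\|$, and so $\|\phi+u\|\le U(0,b)+1/2$.

Put $\tilde S=\int_0^{r\kappa}(\Pi\,d\Gamma+\alpha\,dt)$. The difference $S_w-\tilde S-\phi-u$ is the last Brownian increment, whose norm exceeds $1$ with probability at most $n\kappa$. Also, $\psi_w(S_w)>0$ implies $\dist(S_w,\mc C_w)\le2$. Thus \eqref{eq:control} yields
\begin{align}
\label{eq:near}
\mc P(\psi_w)\le\PP\big[\dist(\tilde S,\mc C_w)\le U(0,b)+4\big]+o(1).
\end{align}

By Girsanov's theorem, there is a measure $\PP'$ under which $\tilde S\sim\mc N(0,K')$, with
\[
\frac{d\PP}{d\PP'}=\exp\Big(\int\ip\alpha{d\Gamma}+B_1-b\Big).
\]
This Gaussian law does not depend on $w$. Under $\PP$, the stochastic integral has variance at most $2B$, so it exceeds $\eta^2B/2$ with probability $o(1)$. Split the event in \eqref{eq:near} according to $i=\lceil b\rceil$, average over $w$, and apply Lemma~\ref{lem:pack}:
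\[
\frac1M\sum_w\mc P(\psi_w)\le o(1)+\sum_{i=0}^{\lceil B_1\rceil}e^{B_1-i+1+\eta^2B/2}\,\frac{C_\eta e^{(1+\eta)i}}M=o(1)+O\big(Be^{-\eta^2B/2}\big).
\]
The bound is uniform in $j$ and $K$. Hence $\pi=o(1)$, and Theorem~\ref{thm:conv} is proved. \hfill$\blacksquare$

\subsection{Achievability}
We can divide a long block into sub-blocks that serve disjoint sets of users. So we may assume $\Lambda\ll n\le3\Lambda^2$. Fix a small $\delta>0$. Constants $c>0$ and implied constants may depend on $\delta$ and $\gamma$. An event is \emph{negligible} if its probability is $O(e^{-3\Lambda})$. We treat $M\to\infty$ first, and give the changes for fixed $M$ at the end.

\subsubsection{Codebook generation}
Reserve $N_2=\lceil\delta N\rceil$ antennas for repair. Write $h_j$ for the gains from the other $N_1=N-N_2$ antennas, and $h_j'$ for the gains from the reserved ones. Put
\[
B_1=B+\delta\Lambda,\qquad L_1=L+\delta\Lambda,\qquad\gamma_1=(1-\delta)\gamma,\qquad U=U_{L_1}.
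\]
Starting from $x_1=\gamma_1$, and for as long as $x_j>0$, define
\[
\mc E_j=(1+\delta)U(x_j,B_1)^2,\qquad x_{j+1}=x_j-\frac{\mc E_j}{nN_1}.
\]
The indices with $\delta\gamma\le x_j\le\gamma_1-\delta\gamma$ are the users. The others are dummies, whose gains the transmitter generates itself. Since $\mc E_j\le(1+O_\gamma(\sqrt\delta))\mc E(x_j)$, the number of users $k$ is at least $(1-O_\gamma(\sqrt\delta))k_0$. Also $k=O(N\Lambda)$.

Let $\omega_j=\omega(x_j,B_1)$ and $B_j'=\omega_j^2(\gamma_1-x_j)/2=O(\Lambda)$, and put $\bar B_j=B_1+B_j'$. If $\tau$ is the maximizer in \eqref{eq:U} at $(x_j,B_1)$, then $2\bar B_j/(\gamma_1+\tau)=\omega_j^2$. The derivative of the objective at $\tau$ is thus the same at $(\gamma_1,\bar B_j)$, so $\tau$ is the maximizer there too. This gives
\begin{align}
\label{eq:costa}
U(\gamma_1,\bar B_j)=U(x_j,B_1)+\omega_j(\gamma_1-x_j).
\end{align}
For each user $j$ and each message, draw a bin of $\lceil\exp(B_j'+\delta\Lambda/2)\rceil$ independent words with law $\mc N(0,I_n/n)$.

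\subsubsection{Encoding and decoding}
Decoder $j$ finds the word with the largest inner product with $Y_j$, and outputs its bin.

The first $N_1$ antennas send $X^{(1)}=N_1^{-1}\sum_j\sqrt{\mc E_j/n}\,h_jG_j^T$. The vectors $G_j\in\R^n$ are chosen in order, and will be i.i.d.\ standard Gaussian given the gains. The signal at user $j$ is
\[
S_j=S_j^-+\frac{\|h_j\|^2}{N_1}\sqrt{\mc E_j/n}\,G_j+S_j^+,
\]
where $S_j^-$ and $S_j^+$ come from the earlier and the later indices. For a dummy, $G_j$ is drawn independently.

For a user, let $\hat S_j$ be $S_j^-$ scaled to unit variance given the gains, and let $\theta_j^2=2B_j'/n$. The encoder produces a vector
\begin{align}
\label{eq:target}
c_j=n^{-1/2}\Big(\theta_j\hat S_j+\sqrt{1-\theta_j^2}\,G_j\Big),
\end{align}
with $G_j$ standard Gaussian and independent of the past, as follows. Under \eqref{eq:target}, $c_j$ has the law of a codeword. Its information density with $\hat S_j$ has mean $(1+o(1))B_j'$, and by a Chernoff bound exceeds $B_j'+\delta\Lambda/4$ with probability at most $e^{-c\Lambda}$. The encoder runs rejection sampling through the bin of $W_j$, truncating the likelihood ratio at $\exp(B_j'+\delta\Lambda/4)$. The conditional law of the selected word differs from \eqref{eq:target} by at most $e^{-c\Lambda}$ in mean total variation. A maximal coupling then gives a vector $c_j$ with exactly the law \eqref{eq:target}, which is a word of the correct bin except with probability $e^{-c\Lambda}$. This defines $G_j$.

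The codebooks are independent, so the $G_j$ are indeed i.i.d. Moreover, given the gains and all the $G_i$, the triples (codebook, message, selection) of different users are independent. The conditional law of the $j$th triple depends only on $(\hat S_j,G_j)$.

Call user $j$ \emph{bad} if its error probability at the signal $S_j$, over the noise alone, exceeds $e^{-L-\delta\Lambda/2}$. For a bad user, let $c_j^\circ$ be the first word in the bin of $W_j$, and put $u_j=\Lambda c_j^\circ-S_j$, provided that this vector has norm at most $(2+3\sqrt\gamma)\Lambda$. In all other cases put $u_j=0$. The reserved antennas send
\[
X^{(2)}=\sum_j\frac{h_j'u_j^T}{\|h_j'\|^2}.
\]
If the total energy exceeds $n\gamma$, the transmitter sends zero instead.

\subsubsection{Error analysis}
For an interval of indices $\mc J$, let $\Sigma_{\mc J}=N_1^{-2}\sum_{i\in\mc J}(\mc E_i/n)h_ih_i^T$. Standard Gaussian norm bounds and the Hanson--Wright inequality give the following, simultaneously for all $\mc J$, except with probability $e^{-c\sqrt N}$:
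\begin{itemize}
\item $\|\Sigma_{\mc J}\|_{\rm op}=O(1/N)$, and $h_j^Th_i/N_1=1\{i=j\}+o(1)$ for all $i,j$;
\item $h_j^T\Sigma_{\mc J}h_i=1\{i=j\}\tr\Sigma_{\mc J}+o(1)$ for all $i,j\notin\mc J$.
\end{itemize}
Condition on such gains. The entries of $S_j^-$ and $S_j^+$ then have variances $\gamma_1-x_j+o(1)$ and $x_j+o(1)$. All correlations between the triples $(S_j^-,G_j,S_j^+)$ of distinct users are $o(1)$. Finally, $\|X^{(1)}\|^2\le(1-\delta/2)n\gamma$ outside a negligible event.

\emph{A user is bad with probability at most $e^{-c\Lambda}$.} The mean of $\ip{c_j}{S_j}$ is $(1+o(1))(\sqrt{\mc E_j}+\omega_j(\gamma_1-x_j))$. By \eqref{eq:costa} and Bernstein's inequality,
\begin{align}
\label{eq:corr}
\ip{c_j}{S_j}>U(\gamma_1,\bar B_j)
\end{align}
except with probability $e^{-c\Lambda}$. The wrong bins contain at most $2\exp(\bar B_j-\delta\Lambda/2)$ words, which are independent of $(c_j,S_j,Z_j)$. For such a word $c'$, put
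\[
y_1=\ip{c'}{S_j}/\sqrt{\gamma_1},\qquad y_2=\ip{c'}{Z_j},\qquad y_3=-\ip{c_j}{Z_j}.
\]
Since $n\gg\Lambda$, outside a negligible event we have $\|c_j\|=1+o(1)$, and the Gram matrix of $S_j/\sqrt{n\gamma_1}$ and $Z_j/\sqrt n$ is $I_2+o(1)$. Consider the conditions, for all $c'$,
\begin{align}
\label{eq:three}
y_1^2\le2\bar B_j,\qquad y_3^2\le2L_1,\qquad y_1^2+y_2^2+y_3^2\le2(\bar B_j+L_1).
\end{align}
The first does not involve the noise, and by the union bound it fails with probability at most $e^{-c\Lambda}$. The other two fail with probability at most $e^{-L_1+o(\Lambda)}$. By Markov's inequality, their failure probability over the noise alone is at most $e^{-L-\delta\Lambda/2}$, except with probability $e^{-c\Lambda}$.

Under \eqref{eq:three}, there is $\tau\in[0,1]$ with $y_1^2+\tau y_2^2\le2\bar B_j$ and $(1-\tau)y_2^2+y_3^2\le2L_1$. By Cauchy--Schwarz,
\[
\sqrt{\gamma_1}\,y_1+y_2+y_3\le\sqrt{2\bar B_j(\gamma_1+\tau)}+\sqrt{2L_1(2-\tau)}\le U(\gamma_1,\bar B_j).
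\]
With \eqref{eq:corr}, this says that $\ip{c'}{S_j+Z_j}<\ip{c_j}{S_j+Z_j}$ for every $c'$. The claim follows.

\emph{Few users are bad.} We use the Gaussian H\"older inequality~\cite[Thm.~1]{cdp15}: if $\xi_1,\dots,\xi_\ell$ are jointly Gaussian standard vectors with joint covariance $\preceq2I$, then $\E\prod_if_i(\xi_i)\le\prod_i(\E f_i(\xi_i)^2)^{1/2}$ for nonnegative $f_i$. For fixed $\ell$, it applies to the normalized triples $(S_j^-,G_j,S_j^+)$ of any $\ell$ users. Take $f_j$ to be the conditional probability that user $j$ is bad. By the conditional independence noted above, all $\ell$ users are bad with probability at most $e^{-c\ell\Lambda/2}$. Counting $\ell$-subsets gives
\[
\PP\big[\text{more than }N/\Lambda^3\text{ users are bad}\big]\le\big(O(\Lambda^4)\,e^{-c\Lambda/2}\big)^\ell,
\]
which is negligible for a large constant $\ell$.

\emph{The repair succeeds.} Fix $j$. Outside a negligible event, $\|S_j\|\le3\sqrt\gamma\Lambda$, and the $e^{O(\Lambda)}$ words of user $j$ have norms $1+o(1)$ and pairwise inner products at most $o(1)$. The error probability at the signal $\Lambda c_j^\circ$ is then at most $e^{-c\Lambda^2}$. So, whether or not user $j$ is bad, its error probability at $S_j+u_j$ is at most $e^{-L-\delta\Lambda/2}$.

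The actual signal is $S_j+u_j+X_{-j}^Th_j'$, where $X_{-j}$ is $X^{(2)}$ without its $j$th term. The reserved gains are independent of the first stage. When at most $N/\Lambda^3$ users are bad, their reserved gains form a matrix of operator norm $O(\sqrt N)$, and each has squared norm at least $N_2/2$, outside a negligible event. Then $\|X^{(2)}\|^2$ and $\|X_{-j}\|^2$ are both $O(N^{-1}\sum_i\|u_i\|^2)=O(1/\Lambda)$. In particular, the power constraint holds. Since $h_j'$ is independent of $X_{-j}$, the event $\|X_{-j}^Th_j'\|>\Lambda^{1/4}$ is negligible. By \eqref{eq:NP}, the total error probability of user $j$ is at most $e^{-L-\delta\Lambda/3}$ for large $N$.

Fix codebooks for which this bound holds on average over the users. Only a fraction $o(1)$ of the users then have error probability above $\epsilon$. Remove them, and let the transmitter simulate their gains and messages. Letting $\delta\to0$ gives $k^*\ge(1-o(1))k_0$.

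\emph{Fixed $M$.} Take $\mc E_j=4(1+\delta)(1-1/M)L_1$ and $\theta_j=0$. Each codebook is a uniformly rotated regular simplex of $M$ words centered at the origin, whose common norm is distributed as the norm of $\mc N(0,I_n/n)$. The word $c_j$ of message $W_j$ gives $G_j=\sqrt n\,c_j$, which is standard Gaussian. For each other word $c'$, the margin $\ip{c_j-c'}{S_j}/\|c_j-c'\|$ equals
\[
(1+o(1))\,\|c_j\|\sqrt{2(1+\delta)L_1}
\]
plus a centered Gaussian variable of bounded variance. It exceeds $\sqrt{2L_1}$ except with probability $e^{-c\Lambda}$. So a user is again bad with probability at most $e^{-c\Lambda}$, and the rest of the proof is unchanged. \hfill$\blacksquare$

\end{document}
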